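\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,cite}

\def\x{{\bf x}}
\def\y{{\bf y}}
\def\w{{\bf w}}
\def\h{{\bf h}}
\def\bd{{\bf d}}
\def\bu{{\bf u}}
\def\bv{{\bf v}}
\def\be{{\bf e}}
\def\bg{{\bf g}}
\def\1{{\bf 1}}
\def\R{\mathbb{R}}
\def\cD{{\cal D}}
\def\cN{{\cal N}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Compressed sensing with biased feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Stojnic determined the recovery threshold of hidden partial $\ell_1$ optimization, which is given $k$ locations containing a fraction $\eta$ of the support of a $k$-sparse vector in $\R^n$. His theorem requires these locations to be independent of the Gaussian measurement matrix, and so it does not apply to locations computed from the data. We remove this requirement, and we allow general weights in place of a set of locations. For $k/n\to0$ we find the exact threshold for recovery with all weight vectors of a given profile at once. It is determined by a scalar differential equation, and a greedy rule produces the worst weights. For Stojnic's program the threshold is $2(1-\eta)k\log(n/k)/\Omega$, where $\Omega e^{\Omega}=1$. With a suitable positive weight it is below $2(1-\eta^2)k\log(n/k)$, so feedback of any positive accuracy improves on $\ell_1$, however biased it is. For every fixed ratio $k/n$ we find the exact accuracy above which biased feedback is guaranteed to help, and the exact first-order change of the threshold under mild reweighting.

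\vspace*{0.2in} \noindent {\bf Index Terms: Compressed sensing; weighted $\ell_1$ optimization; partially known support; phase transitions}.

\section{Introduction}
\label{sec:intro}

Let $A$ be an $m\times n$ matrix with i.i.d. standard normal entries. Let $\tilde{\x}\in\R^n$ be a fixed vector whose support $K$ has $k$ elements. The task is to find $\tilde{\x}$ from $A$ and $\y=A\tilde{\x}$. In the \emph{linear} regime $k/n\to\beta\in(0,1)$ and $m/n\to\alpha$. An event has \emph{overwhelming} probability if the probability of its complement is exponentially small in $n$.

We study the linear program
\begin{equation}
\min\ \sum_{i=1}^n d_i|x_i|\qquad\mbox{subject to}\qquad A\x=\y,\label{eq:wl1}
\end{equation}
with nonnegative weights $\bd=(d_1,\dots,d_n)$. We say that $\bd$ \emph{succeeds} if $\tilde{\x}$ is the unique solution, and that it \emph{fails} otherwise. The choice $\bd=\1$ is standard $\ell_1$ optimization \cite{CRT}. Its threshold \cite{Donoho,Stojnic09,ALMT} is
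\begin{equation}
\alpha_1=\min_{\tau\geq0}\left\{\beta(1+\tau^2)+(1-\beta)\,\mathbb{E}(|Z|-\tau)_+^2\right\},\qquad Z\sim N(0,1).\label{eq:alpha1}
\end{equation}
We write $\tau_1>0$ for the minimizer. As $\beta\to0$ one has $\alpha_1\sim2\beta\log(1/\beta)$.

Suppose now that some feedback about $K$ is available. An \emph{estimate of accuracy} $\eta$ is a set $\kappa$ with $|\kappa|=k$ and $|\kappa\cap K|=\lfloor\eta k\rfloor$. For $\omega\in[0,1]$ let $\bd(\kappa,\omega)$ equal $\omega$ on $\kappa$ and $1$ elsewhere. The program with $\omega=0$ is due to Vaswani and Lu \cite{VL}. Stojnic calls it hidden partial $\ell_1$ and characterizes it as follows.

\begin{theorem}[{\cite[Theorem 4]{Stojnic13}}]\label{thm:old}
Let $0<\eta<1$ and $(2-\eta)\beta<1$. Let $\kappa$ be an estimate of accuracy $\eta$ that does not depend on $A$. Let $\alpha_h$ solve
\begin{equation}
(1-2\beta+\eta\beta)\frac{\sqrt{2/\pi}\,e^{-\tau^2/2}}{\alpha_h-\beta}=\tau,\qquad
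\tau=\sqrt2\,\mathrm{erfinv}\Big(\frac{1-\alpha_h}{1-2\beta+\eta\beta}\Big).\label{eq:old}
\end{equation}
With overwhelming probability $\bd(\kappa,0)$ succeeds if $\alpha>\alpha_h$ and fails if $\alpha<\alpha_h$.
\end{theorem}

Here $\alpha_h\sim2(1-\eta)\beta\log(1/\beta)$ as $\beta\to0$. The aim of \cite{Stojnic13} was to reduce exact recovery to finding part of the support. However, an estimate found by an algorithm depends on $A$. Section 4 of \cite{Stojnic13} identifies this bias as the main obstacle to using the theorem.

The later work we know of falls into three groups. The first gives exact thresholds, optimal weights and large deviations, for weights independent of $A$ \cite{KXAH1,OKH,ALMT,Flinth,Stojnic16}. The second gives restricted isometry and null-space conditions, which improve on those for $\ell_1$ once the accuracy exceeds $1/2$ \cite{FMSY,MS}; see \cite{NSW} for several weights. These conditions do cover biased estimates, because they hold for all signals. But the resulting Gaussian bound \cite[Corollary 17]{MS} asks for more than $2k\log(n/k)$ measurements, which for small $k/n$ is what plain $\ell_1$ needs for a fixed signal. The third group studies particular reweighting schemes \cite{CWB,KXAH2}. The gain shown in \cite{KXAH2} concerns certain amplitude distributions and estimates whose accuracy is close to one.

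We keep the fixed signal of Theorem \ref{thm:old} and ask that \emph{all} feedback of a given quality succeed simultaneously. The feedback may then be any function of $A$, $\y$ and even $\tilde{\x}$. Our theorems treat general weights. For support estimates they give the following.
\begin{enumerate}
\item For every $\beta$ there is an explicit critical accuracy $\eta_*(\beta)$. Above it, a suitable $\omega$ beats $\ell_1$ for every estimate. Below it, each $\omega<1$ is strictly worse than $\ell_1$ for some estimate.
\item For $k/n\to0$ we obtain the exact threshold for all $\eta$ and $\omega$. This is the main result (Theorem \ref{thm:main} and Corollary \ref{cor:sparse}). For $\omega=0$, bias multiplies the threshold of Theorem \ref{thm:old} by exactly $1/\Omega=1.7632\ldots$.
\end{enumerate}
The set of bad directions is now a union of exponentially many cones, so the convex theory behind Theorem \ref{thm:old} does not determine the threshold.

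Section \ref{sec:lin} treats the linear regime and Section \ref{sec:sparse} treats very sparse vectors. Sections \ref{sec:disc} and \ref{sec:conc} discuss consequences and what remains open. Throughout, $\|\cdot\|$ is the Euclidean or the operator norm, and $\phi$ and $Q$ are the standard normal density and upper tail.

\section{Biased feedback in the linear regime}
\label{sec:lin}

Partition $\{1,\dots,n\}$, independently of $A$, into a fixed number of \emph{cells}. Each cell lies inside $K$ or inside $K^c$, and cell $j$ has size $(b_j+o(1))n$ with $b_j>0$. A \emph{class} $\cD$ consists of all vectors obtained from one deterministic weight vector by permuting entries within cells. We assume that the weights are bounded and that their empirical distribution on cell $j$ converges. Let $\nu^{(j)}$ be the nondecreasing quantile function of the limit.

With the two cells $K$ and $K^c$ one obtains the class of all $\bd(\kappa,\omega)$ of a given accuracy. If the weights are constant on each cell, the class is a single vector, as in Theorem \ref{thm:old}.

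Let $\alpha^+(\cD)$ be the infimum of the $\alpha$ for which, with overwhelming probability, every $\bd\in\cD$ succeeds. Let $\alpha^-(\cD)$ be the supremum of the $\alpha$ for which, with overwhelming probability, some $\bd\in\cD$ fails. Adding rows to $A$ preserves success, so $\alpha^-\leq\alpha^+$.

\subsection{Performance analysis of (\ref{eq:wl1})}

After changing signs of columns we may assume, for the whole paper, that $\tilde{\x}$ is positive on $K$. Put
\[
D_{\bd}(\w)=\sum_{i\in K}d_iw_i+\sum_{i\notin K}d_i|w_i|.
\]

\begin{lemma}\label{lem:null}
The weights $\bd$ succeed if and only if $D_{\bd}(\w)>0$ for every nonzero $\w\in\ker A$.
\end{lemma}
\begin{proof}
The objective in (\ref{eq:wl1}) is convex. For small $t>0$ its increment from $\tilde{\x}$ to $\tilde{\x}+t\w$ equals $tD_{\bd}(\w)$.
\end{proof}

Let $\h\sim N(0,I_n)$. We use two known results.

\begin{theorem}\label{thm:tools}
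Fix $\eps>0$.

1) (Escape through a mesh \cite{Gordon}.) Let $S$ be a closed subset of the unit sphere and $W(S)=\mathbb{E}\max_{\w\in S}\langle\h,\w\rangle$. If $W(S)\leq\sqrt m-\eps\sqrt n$, then $\ker A\cap S=\emptyset$ with overwhelming probability.

2) (Approximate kinematic formula \cite{ALMT}.) Let $C$ be a closed convex cone with polar $C^\circ$. If $m\leq\mathbb{E}\,\mathrm{dist}^2(\h,C^\circ)-\eps n$, then $\ker A\cap C\neq\{0\}$ with overwhelming probability.
\end{theorem}

We begin with the usual dual bound on the width \cite{Stojnic09,ALMT}. For $\tau\geq0$ define $\bv=\bv(\bd,\tau)$ by $v_i=h_i-\tau d_i$ on $K$ and $v_i=\mathrm{sign}(h_i)(|h_i|-\tau d_i)_+$ off $K$. Then
\begin{equation}
\langle\h,\w\rangle\leq\langle\bv,\w\rangle+\tau D_{\bd}(\w)\quad\mbox{for all }\w,
\qquad D_{\bd}(\bv)=-\tfrac12\partial_\tau\|\bv\|^2.\label{eq:dual}
\end{equation}
For a cell in $K$ put $z^{(j)}(u)=Q^{-1}(u)$ and $\psi_j(t)=t$. For a cell in $K^c$ put $z^{(j)}(u)=Q^{-1}(u/2)$ and $\psi_j(t)=t_+$. Define
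\[
F_{\cD}(\tau)=\sum_jb_j\int_0^1\psi_j\big(z^{(j)}(u)-\tau\nu^{(j)}(u)\big)^2\,du .
\]

\begin{lemma}\label{lem:width}
One has $\alpha^+(\cD)\leq\inf_{\tau\geq0}F_{\cD}(\tau)$. If the weights on each cell are a constant, and these constants do not all vanish on $K$, then $\alpha^-(\cD)=\alpha^+(\cD)=\min_\tau F_{\cD}(\tau)$.
\end{lemma}
\begin{proof}
The functions $\psi_j^2$ are convex. Hence $\|\bv(\bd,\tau)\|^2$ is largest when, in each cell, the weights are ordered oppositely to the $h_i$ (in $K$) or to the $|h_i|$ (off $K$). The empirical quantile functions converge in $L^2(0,1)$, and $\|\bv\|^2\leq2\|\h\|^2+O(n)$. So $\max_{\bd\in\cD}\|\bv(\bd,\tau)\|^2/n\to F_{\cD}(\tau)$ in mean. By (\ref{eq:dual}), the set $S$ of unit vectors with $\min_{\bd\in\cD}D_{\bd}(\w)\leq0$ has $W(S)\leq\sqrt{n(F_{\cD}(\tau)+o(1))}$. Part 1 of Theorem \ref{thm:tools} and Lemma \ref{lem:null} give the first claim.

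For a single $\bd$, the polar of $C=\{D_{\bd}\leq0\}$ is the closed cone generated by the vectors $\bg$ with $g_i=d_i$ on $K$ and $|g_i|\leq d_i$ off $K$. Thus $\mathrm{dist}^2(\h,C^\circ)=\inf_\tau\|\bv(\bd,\tau)\|^2$. The convex functions $\|\bv(\bd,\tau)\|^2/n$ converge pointwise to $F_{\cD}$, which tends to infinity with $\tau$. So their infima converge in probability, and also in mean since they are at most $\|\h\|^2/n$. Now apply part 2 of Theorem \ref{thm:tools}.
\end{proof}

The second statement is known, and it includes Theorem \ref{thm:old}. In that case, with $b=1-2\beta+\eta\beta$,
\[
F_{\cD}(\tau)=(2-\eta)\beta+(1-\eta)\beta\tau^2+b\,\mathbb{E}(|Z|-\tau)_+^2 .
\]
The minimizer is positive and satisfies $(1-\eta)\beta\tau=2b(\phi(\tau)-\tau Q(\tau))$. The minimum equals $(2-\eta)\beta+2bQ(\tau)$. These two relations are (\ref{eq:old}).

To prove failure for a larger class we need to know what the bad null vectors of a single $\bd$ look like. Near the threshold they resemble $\bv$. We show this by deleting a neighborhood of $\bv$ and observing that the width drops, a device familiar from \cite{TOH}.

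Fix a single $\bd$ as in the second part of Lemma \ref{lem:width}. Let $F$ be its function, $\tau_0$ the minimizer, $\alpha_0=F(\tau_0)$ and $e_0=\lim\|\bd_K\|^2/n>0$. Multiplying the weights on $K$ by $1+s$ changes the threshold to
\begin{equation}
\alpha_0(s)=\min_{\tau\geq0}\{F(\tau)+(2s+s^2)e_0\tau^2\}=\alpha_0+2e_0\tau_0^2s+o(s).\label{eq:tilt}
\end{equation}
The expansion holds because $F$ is strongly convex.

\begin{lemma}\label{lem:rigid}
Let $H:\R^n\to\R$ be deterministic, positively homogeneous and $O(\sqrt n)$-Lipschitz. Suppose that for some $c>0$ one has $H(\bv(\bd,\tau_0))\leq-cn$ with probability tending to one. Then there is $s_0>0$ with the following property. If $|s|\leq s_0$ and $\alpha<\alpha_0(s)$, then with overwhelming probability some $\w\in\ker A$ satisfies
\[
D_{\bd}(\w)+s\sum_{i\in K}d_iw_i\leq0\qquad\mbox{and}\qquad H(\w)<0 .
\]
\end{lemma}
\begin{proof}
Write $\bv=\bv(\bd,\tau_0)$. Let $S$ be the set of unit vectors with $D_{\bd}(\w)\leq\delta\sqrt n$ and $H(\w)\geq0$. Recall that $\|\bv\|^2/n\to\alpha_0$. By the assumptions on $H$ there is $c'\in(0,1)$, independent of $\delta$, such that with probability tending to one all of $S$ is at distance at least $c'$ from $\bv/\|\bv\|$. On this event (\ref{eq:dual}) gives
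\[
\langle\h,\w\rangle\leq(1-c'^2/2)\|\bv\|+\tau_0\delta\sqrt n\qquad(\w\in S).
\]
The complementary event contributes $o(\sqrt n)$ to $W(S)$. So for small $\delta$ we have $\limsup W(S)/\sqrt n<\sqrt{\alpha_0-\delta}$. Hence $\ker A$ misses $S$ with overwhelming probability when $\alpha>\alpha_0-\delta$.

Choose $s_0$ so that $|s|\leq s_0$ implies $|s|\|\bd_K\|\leq\delta\sqrt n$ and $\alpha_0(s)>\alpha_0-\delta$. By adding rows we may assume that $\alpha_0-\delta<\alpha<\alpha_0(s)$. Lemmas \ref{lem:null} and \ref{lem:width}, applied to the modified weights, give a unit vector $\w\in\ker A$ that satisfies the first inequality. It has $D_{\bd}(\w)\leq\delta\sqrt n$ and lies outside $S$, so $H(\w)<0$.
\end{proof}

Now let $\cD$ have weights in $[0,1]$. A decoder that distrusts its feedback can damp it, replacing $\bd$ by $\1-\theta(\1-\bd)$ with $0<\theta\leq1$. Let $\cD_\theta$ be the resulting class. The effect of damping is governed by one number,
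\[
G=\sum_jb_j\int_0^1\big(1-\nu^{(j)}(u)\big)\,\psi_j\big(z^{(j)}(u)-\tau_1\big)\,du .
\]

\begin{theorem}[Biased feedback, linear regime]\label{thm:lin}
Let $\cD$ be a class with weights in $[0,1]$.

1) For every $\theta\in(0,1]$, $\ \alpha^+(\cD_\theta)\leq\inf_\tau F_{\cD_\theta}(\tau)\leq\alpha_1+2\tau_1G\theta+\tau_1^2\theta^2$.

2) As $\theta\to0$, both $\alpha^-(\cD_\theta)$ and $\alpha^+(\cD_\theta)$ equal $\alpha_1+2\tau_1G\theta+o(\theta)$.

3) If $G>0$, then $\alpha^-(\cD_\theta)>\alpha_1$ for every $\theta\in(0,1]$.
\end{theorem}
\begin{proof}
Let $\bv=\bv(\1,\tau_1)$ and $G_n(\w)=\max_{\bd\in\cD}D_{\1-\bd}(\w)$. The function $G_n$ is positively homogeneous and $\sqrt n$-Lipschitz, and
\begin{equation}
\min_{\bd\in\cD_\theta}D_{\bd}(\w)=D_{\1}(\w)-\theta G_n(\w).\label{eq:damp}
\end{equation}
By rearrangement, $G_n(\bv)/n\to G$ in probability. The derivative of $\psi_j^2$ is $2\psi_j$, which is $2$-Lipschitz. Therefore
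\begin{equation}
\max_{\bd\in\cD_\theta}\|\bv(\bd,\tau_1)\|^2\leq\|\bv\|^2+2\tau_1\theta G_n(\bv)+\tau_1^2\theta^2n .\label{eq:taylor}
\end{equation}
Together with Lemma \ref{lem:width}, this proves 1).

For 2), fix $a<G$ and put
\[
H(\w)=-\frac{a}{\beta\tau_1}\sum_{i\in K}w_i-G_n(\w).
\]
Since $\sum_{i\in K}v_i/n\to-\beta\tau_1$, we have $H(\bv)/n\to a-G<0$. Apply Lemma \ref{lem:rigid} with $\bd=\1$ and $s=\theta a/(\beta\tau_1)$, for small $\theta$. The vector it provides satisfies $D_{\1}(\w)-\theta G_n(\w)\leq\theta H(\w)<0$. By (\ref{eq:damp}) and (\ref{eq:tilt}),
\[
\alpha^-(\cD_\theta)\geq\alpha_0(s)=\alpha_1+2\tau_1a\theta+o(\theta).
\]
Let $a$ increase to $G$ and combine with 1).

For 3), take $0<a<G$. Repeat the argument with $\max(H,-G_n)$ in place of $H$ and a small $\theta_0\leq\theta$ in place of $\theta$. For some $\alpha>\alpha_1$ we obtain a null vector with $D_{\1}(\w)-\theta_0G_n(\w)<0$ and $G_n(\w)>0$. Then (\ref{eq:damp}) is negative at $\theta$ as well.
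\end{proof}

\subsection{Hidden partially known support}

Let $\cD(\eta,\omega)$ be the class of all $\bd(\kappa,\omega)$ with $\kappa$ of accuracy $\eta$. Here $\eta\geq\eta_0=\max(0,2-1/\beta)$. This class is $\cD(\eta,0)$ damped with $\theta=1-\omega$. With $q=(1-\eta)\beta/(1-\beta)$, the number $G$ of $\cD(\eta,0)$ is
\[
G(\eta)=\beta\int_0^\eta(Q^{-1}(u)-\tau_1)\,du+(1-\beta)\int_0^q(Q^{-1}(u/2)-\tau_1)_+\,du .
\]
Both integrands are nonincreasing, so $G$ is concave. We have $G(1)=-\beta\tau_1<0$. We also have $G(\eta_0)>0$. This is clear if $\eta_0=0$. Otherwise $q=1$, the second term equals $\beta\tau_1$ by stationarity in (\ref{eq:alpha1}), and the first term exceeds $-\beta\tau_1$. Hence $G$ has exactly one zero $\eta_*(\beta)$, and it is decreasing beyond that zero.

\begin{corollary}\label{cor:lin}
1) Let $\eta>\eta_*(\beta)$, $\omega=1-|G(\eta)|/\tau_1$ and $\alpha>\alpha_1-G(\eta)^2$. With overwhelming probability $\bd(\kappa,\omega)$ succeeds for every estimate $\kappa$ of accuracy at least $\eta$.

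2) If $\eta_0<\eta<\eta_*(\beta)$, then $\alpha^-(\cD(\eta,\omega))>\alpha_1$ for every $\omega\in[0,1)$.

3) For all $\beta$ and $\eta$ as in Theorem \ref{thm:old}, $\alpha^-(\cD(\eta,0))>\alpha_h$.
\end{corollary}
\begin{proof}
For 1), note that $|G(\eta)|\leq\beta\tau_1$, so $\omega\in(0,1)$. Inequality (\ref{eq:taylor}) remains valid when the maxima run over all accuracies $\eta'\geq\eta$. The convergence of $G_n(\bv)/n$ is uniform in $\eta'$, because the quantile functions converge in $L^2$. The limit of the maximum is therefore $\max_{\eta'\geq\eta}G(\eta')=G(\eta)$. Take $\theta=|G(\eta)|/\tau_1$ and bound the width as in Lemma \ref{lem:width}.

Statement 2) is part 3 of Theorem \ref{thm:lin}.

For 3), fix an estimate $\kappa_0$ and let $\bd=\bd(\kappa_0,0)$ and $\bv=\bv(\bd,\tau_0)$. By (\ref{eq:dual}) and stationarity, $D_{\bd}(\bv)/n\to0$. With probability tending to one, for some $c>0$, at least $cn$ indices in $K\setminus\kappa_0$ have $v_i>1$ and at least $cn$ indices in $K\cap\kappa_0$ have $v_i<0$. Exchanging $\lceil cn\rceil$ indices of each kind preserves the accuracy and lowers $D_{\bd}(\bv)$ by at least $cn$. So Lemma \ref{lem:rigid} applies to $H=\min_\kappa D_{\bd(\kappa,0)}$. A small $s>0$ gives $\alpha_0(s)>\alpha_h$.
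\end{proof}

Part 3 shows that Theorem \ref{thm:old} is false for biased estimates, at every value of its parameters. Evaluating the integrals in $G$ gives the following.

\medskip
\noindent\underline{\textbf{Characterization of the critical accuracy:}}
\begin{equation}
\boxed{\begin{gathered}
\beta\big(\phi(a)-\tau_1\eta_*\big)+2(1-\beta)\big(\phi(b)-\tau_1Q(b)\big)=0,\\
a=Q^{-1}(\eta_*),\qquad b=\max\Big\{\tau_1,\ Q^{-1}\Big(\frac{(1-\eta_*)\beta}{2(1-\beta)}\Big)\Big\}.
\end{gathered}}\label{eq:etastar}
\end{equation}

\subsection{Numerical values}

Equation (\ref{eq:etastar}) has the following approximate solutions.
\begin{center}
\begin{tabular}{c|cccc}
$\beta$&$0.001$&$0.01$&$0.1$&$0.3$\\\hline
$\eta_*(\beta)$&$0.39$&$0.50$&$0.68$&$0.81$
\end{tabular}
\end{center}
For instance, the accuracy $3/4$ used as an example in \cite{Stojnic13} guarantees a gain under any bias at $\beta=0.1$, but not at $\beta=0.3$.

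\section{Biased feedback for very sparse vectors}
\label{sec:sparse}

When $k/n$ is small we can find the threshold for weights of any strength. A \emph{profile} is a pair $(E,\nu)$. Here $E>0$, and $\nu:[0,\infty)\to[0,1]$ is nondecreasing and equal to $1$ on $[\rho,\infty)$ for some $\rho>0$. Put $\nu_j=\nu((j-1)/k)$. We say that $\bd$ \emph{has profile} $(E,\nu)$ if
\[
\big|\,\|\bd_K\|^2-Ek\,\big|\leq1
\]
and its entries off $K$ are $\nu_1,\dots,\nu_{n-k}$ in some order.

Set $\nu(t)=0$ for $t<0$. For $\mu>0$ let $p=p_\mu$ be the absolutely continuous solution on $\R$ of
\begin{equation}
\mu\,p'(t)=\Phi\big(p(t),\nu(t)\big),\qquad p(\rho)=1,\qquad\mbox{where}\quad\Phi(p,\nu)=\frac{(p-\nu)_+^2}{2p}.\label{eq:ode}
\end{equation}
The function $\Phi$ is nondecreasing in $p$, nonincreasing in $\nu$, $1$-Lipschitz in each variable, and at most $p/2$. So the solution exists and is unique. It is positive, nondecreasing, and equal to $1$ on $[\rho,\infty)$. Moreover $p_\mu(0)\in[e^{-\rho/(2\mu)},1]$ is continuous in $\mu$, and by comparison it is nondecreasing in $\mu$. Hence $\mu p_\mu(0)^2$ increases strictly from $0$ to $\infty$. We define $\mu_*=\mu_*(E,\nu)$ by
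\begin{equation}
\mu_*\,p_{\mu_*}(0)^2=E.\label{eq:mustar}
\end{equation}
We will show that the threshold is $2\mu_*k\log(n/k)$. Informally, $p(t)$ is the relative price of cancelling a unit residual once the $tk$ smallest weights have been used up.

\subsection{Performance analysis of (\ref{eq:wl1})}

Fix a profile and $\mu>0$. We work along an arbitrary sequence with $k\to\infty$ and $n/k\to\infty$, and set
\[
L=\log(n/k),\qquad m=\lceil2\mu kL\rceil,\qquad B=A/\sqrt m,\qquad\lambda=(\mu k)^{-1/2}.
\]
The columns of $A$ and $B$ are $A_i$ and $B_i$. An event is \emph{very likely} if, for every constant $C$, its complement eventually has probability below $e^{-Ck}$. We use the elementary bounds
\begin{equation}
\binom nj\leq e^{jL+k},\qquad
P(\chi^2_m\leq t^2m)\leq\big(te^{(1-t^2)/2}\big)^m\leq e^{-(1-t)^2m}\quad(0<t<1).\label{eq:basic}
\end{equation}

\begin{lemma}\label{lem:rip}
Fix $C_0$ and let $s\leq C_0k$. There is $c_0=c_0(C_0,\mu)>0$ such that, very likely, every $s$-sparse $\bu$ satisfies
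\[
c_0\|\bu\|\leq\|B\bu\|\leq(2+\lambda\sqrt s)\|\bu\|.
\]
On this event every $\bv\in\R^n$ satisfies
\begin{equation}
\max(\|\bv\|,\|B\bv\|)\leq(2+\lambda\sqrt s)\big(\sqrt s\,\|\bv\|_\infty+\|\bv\|_1/\sqrt s\big).\label{eq:shell}
\end{equation}
\end{lemma}
\begin{proof}
An $m\times s$ Gaussian matrix has norm above $\sqrt m+\sqrt s+t$ with probability at most $e^{-t^2/2}$. Take $t^2=2(sL+k+k\sqrt L)$ and a union bound over supports. Since $2L/m\leq\lambda^2$, this gives the upper bound. Its constant is at most $C_1=2+\sqrt{C_0/\mu}$.

For the lower bound choose $t\in(0,1)$ with $2\mu\log(1/(t\sqrt e))\geq C_0+1$. On each support take a $t/(2C_1)$-net of the unit sphere. Together the nets have $e^{sL+O(k)}$ points. By (\ref{eq:basic}), very likely $\|B\bu\|\geq t$ at all of them. So $c_0=t/2$ works.

For (\ref{eq:shell}), split $\bv$ into blocks of $s$ entries in decreasing order of magnitude, as in \cite{CRT}. The norms of the blocks sum to at most $\sqrt s\|\bv\|_\infty+\|\bv\|_1/\sqrt s$.
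\end{proof}

Let $u^*_1\geq u^*_2\geq\cdots$ be the magnitudes of the entries of $\bu$ off $K$, and put
\[
J(\bu)=\sum_j\nu_ju_j^* .
\]
This is the least value of $\sum_{i\notin K}d_i|u_i|$ over all $\bd$ with the given profile. The next lemma is the main step. Its union bound runs over all initial segments of a vector, as in the generalized random energy model \cite{Derrida}. We then evaluate $p$ on a clock that measures how much correlation the columns have used so far.

\begin{lemma}\label{lem:key}
Fix $C_0$ and $\eps\in(0,1)$, and let $N\leq C_0k$. Very likely, every $\bu$ with $\|\bu\|\leq1$ and at most $N$ nonzero entries off $K$ satisfies
\[
\|B\bu\|+\lambda J(\bu)\geq p(0)\|\bu_K\|-7\eps .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: discretization.} Let $s=k+N$. Choose a constant $\zeta>0$ with $\zeta(2+\lambda\sqrt s)\leq\eps$. Round the entries of $\bu$ toward zero to multiples of $\zeta/\sqrt s$. This increases neither $J(\bu)$ nor $\|\bu\|$. By Lemma \ref{lem:rip} it changes each of $\|B\bu\|$ and $\|\bu_K\|$ by at most $\eps$. So it suffices to prove the bound with $5\eps$ for rounded vectors. The bound is trivial if $\bu_K=0$. Let $\cN$ be the set of rounded vectors with $\bu_K\neq0$. By a volume estimate and (\ref{eq:basic}), at most $e^{jL+O(k)}$ of them have exactly $j$ nonzero entries off $K$.

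For $\bu\in\cN$, list these entries as $i_1,\dots,i_\ell$ in decreasing order of magnitude, breaking ties by index. Put $c_j=|u_{i_j}|$. Let $\bu^j$ be the restriction of $\bu$ to $K\cup\{i_1,\dots,i_j\}$, and let
\[
z_j=\frac{|\langle B_{i_j},B\bu^{j-1}\rangle|}{\|B\bu^{j-1}\|}.
\]
Almost surely all these numbers are defined and positive. Note that $\bu^j\in\cN$, and that $z_1,\dots,z_j$ depend on $\bu$ only through $\bu^j$.

\emph{Step 2: three uniform bounds.} Let $\delta=\eps^2\min(1,\mu)$. Very likely, for all $\bu\in\cN$ and all $i$,
\begin{align}
&\mu(z_1^2+\dots+z_j^2)\leq j/k+\delta&&(j\leq\ell),\label{eq:a}\\
&\|B\bu^j\|\geq(1-\eps)\|\bu^j\|&&(j\leq j_0:=\min(\ell,\lceil\delta k\rceil)),\label{eq:b}\\
&1-\delta\leq\|B_i\|^2\leq4.\label{eq:c}
\end{align}
Indeed, for a fixed $\bu^j$ each column is independent of the preceding ones, so $m\sum_{l\leq j}z_l^2$ has the $\chi^2_j$ distribution. Markov's inequality for $\exp((1-1/L)\chi^2_j/2)$ gives
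\[
P\big(\chi_j^2\geq2L(j+\delta k)\big)\leq L^{j/2}e^{-(L-1)(j+\delta k)}.
\]
Summing over $\bu^j$ and $j\leq N$, we see that (\ref{eq:a}) fails with probability at most $e^{-\delta kL+O(k\log L)}$. Bound (\ref{eq:b}) involves $e^{(\delta+o(1))kL}$ vectors, and each violates it with probability at most $e^{-\eps^2m}\leq e^{-2\delta kL}$. Bound (\ref{eq:c}) follows from $\chi^2$ concentration and $\log n=o(m)$. The rest of the proof is deterministic, and its $o(1)$ terms are uniform in $\bu$.

\emph{Step 3: the effect of one column.} Put $r_j=(\|B\bu^j\|^2+\eps^2)^{1/2}$. For $j>j_0$ we have $c_j\leq c_*:=(\delta k)^{-1/2}$, and $c_*\to0$. By (\ref{eq:c}), $z_j\leq2$, $|r_j-r_{j-1}|\leq2c_*$, and
\[
r_j^2\geq(r_{j-1}-c_jz_j)^2+c_j^2(1-\delta-z_j^2).
\]
Subtract the square and divide by $r_j+r_{j-1}-c_jz_j$. This divisor is within $4c_*$ of $2r_{j-1}$, so it is eventually at least $\eps$. We get
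\begin{equation}
r_j-r_{j-1}\geq-c_jz_j+\frac{c_j^2}{2r_{j-1}}-e_j,\qquad
e_j=c_j^2\Big(\frac{\delta+z_j^2}{\eps}+\frac{2c_*}{\eps^2}\Big).\label{eq:step}
\end{equation}
Since $\sum c_j^2\leq1$ and $\sum z_j^2=O(1)$, we have $\sum_{j>j_0}e_j\leq\eps+o(1)$.

\emph{Step 4: the clock.} Let $T_j=\mu(z_1^2+\dots+z_j^2)-2\delta$ and $p_j=p(T_j)$. Let $\bar p_j$ and $\bar\nu_j$ be the averages of $p$ and $\nu$ over $[T_{j-1},T_j]$. By (\ref{eq:ode}) and the arithmetic--geometric mean inequality, for almost every $t$,
\[
\mu p'(t)z_j^2r_{j-1}+p(t)\frac{c_j^2}{2r_{j-1}}\geq(p(t)-\nu(t))\,c_jz_j .
\]
Average this over $[T_{j-1},T_j]$, an interval of length $\mu z_j^2$. With (\ref{eq:step}) this gives, for $j>j_0$,
\[
(p_j-p_{j-1})r_{j-1}+\bar p_j(r_j-r_{j-1})\geq-\bar\nu_jc_jz_j-e_j .
\]
The left side differs from $p_jr_j-p_{j-1}r_{j-1}$ by at most $2c_*(p_j-p_{j-1})$. Summing over $j>j_0$ yields
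\begin{equation}
r_\ell\geq p_\ell r_\ell\geq p_{j_0}r_{j_0}-\sum_{j=1}^\ell\bar\nu_jc_jz_j-\eps-o(1).\label{eq:tele}
\end{equation}

\emph{Step 5: the cost.} By (\ref{eq:a}), $T_j\leq(j-1)/k$ once $k\geq1/\delta$. Let $V(t)=\int_{-\infty}^t\nu$. Since $\nu$ is nondecreasing,
\[
\bar\nu_j\leq\nu_j,\qquad V(T_0)=0,\qquad kV(T_j)\leq\nu_1+\dots+\nu_j .
\]
Also $z_j\leq\frac\lambda2(1+z_j^2/\lambda^2)$ and $z_j^2/\lambda^2=k(T_j-T_{j-1})$. Put $c_{\ell+1}=0$ and sum by parts, using $c_j\geq c_{j+1}$:
\begin{align*}
\sum_j\bar\nu_jc_jz_j&\leq\frac\lambda2J(\bu)+\frac\lambda2\sum_jc_j\,k\big(V(T_j)-V(T_{j-1})\big)\\
&=\frac\lambda2J(\bu)+\frac\lambda2\sum_j(c_j-c_{j+1})\,kV(T_j)\ \leq\ \lambda J(\bu).
\end{align*}
Finally, $p'\leq1/(2\mu)$ gives $p_{j_0}\geq p(-2\delta)\geq p(0)-\eps$. With (\ref{eq:b}) we get $p_{j_0}r_{j_0}\geq p(0)\|\bu_K\|-2\eps$. Since $r_\ell\leq\|B\bu\|+\eps$, inequality (\ref{eq:tele}) becomes
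\[
\|B\bu\|+\lambda J(\bu)\geq p(0)\|\bu_K\|-4\eps-o(1).\qedhere
\]
\end{proof}

The constant $p(0)$ is attained. The construction is a form of matching pursuit \cite{MZ}. When the small weights are zero, its first phase is essentially the successive cancellation encoder of \cite{VST}. For general weights we take the step sizes from (\ref{eq:ode}).

\begin{lemma}\label{lem:greedy}
Fix $\eps>0$ and a deterministic unit vector $\bu$ supported on $K$. Very likely there is $\w\in\ker A$ with $\w_K=\bu_K$ and $\lambda J(\w)\leq p(0)+\eps$.
\end{lemma}
\begin{proof}
Take a large integer $\ell$. Put $\delta=\rho/\ell$, $\gamma=\delta/\mu\leq1/9$ and $b=\lfloor\delta k\rfloor$. Split $K^c$ into pools $0,1,\dots,\ell$ of nearly equal size.

Given a unit vector $\be$ independent of a pool, call a column of that pool \emph{good} if
\[
\langle A_i,\be\rangle\geq t_L:=\sqrt{2L-8\log L}.
\]
Since $Q(t_L)$ is of order $L^{7/2}k/n$, very likely the pool has at least $kL^3$ good columns. The components of the columns orthogonal to $\be$ are standard Gaussian and independent of the inner products with $\be$.

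\emph{First phase.} Let $R_0=B\bu$ and write $r_l=\|R_l\|$. Very likely $r_0\leq1+o(1)$. For $l=0,\dots,\ell-1$, take $\be=R_l/r_l$ and let $I_l$ index the first $b$ good columns of pool $l$. Put
\[
\bg=b^{-1/2}\sum_{i\in I_l}B_i,\qquad p_l=p(l\delta),\qquad\hat\nu_l=\nu(l\delta),\qquad q_l=(1-\hat\nu_{l+1}/p_{l+1})_+ .
\]
Set $w_i=-r_lq_l\sqrt{\gamma/b}$ on $I_l$. The new residual is $R_{l+1}=R_l-r_lq_l\sqrt\gamma\,\bg$.

Very likely $\sqrt\gamma-o(1)\leq\langle\bg,\be\rangle\leq3$, where the upper bound comes from Lemma \ref{lem:rip}. Very likely also, the part of $\bg$ orthogonal to $\be$ has norm $1+o(1)$. Since $3\sqrt\gamma\leq1$,
\[
r_{l+1}^2\leq r_l^2\big((1-\gamma q_l)^2+\gamma q_l^2+o(1)\big).
\]
It follows that all $r_l$ are eventually at most $2$, and that
\[
r_{l+1}\leq r_l\big(1-\gamma q_l+\gamma q_l^2/2+\gamma^2+o(1)\big).
\]
Assign to $I_l$ the weights $\nu_j$ with $lb<j\leq(l+1)b$. They are at most $\hat\nu_{l+1}$. So the weighted $\ell_1$ norm $\Gamma_l$ of $\w$ on $I_l$ satisfies $\lambda\Gamma_l\leq\gamma\hat\nu_{l+1}q_lr_l$. By the choice of $q_l$,
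\[
p_{l+1}r_{l+1}+\lambda\Gamma_l\leq r_l\big(p_{l+1}-\gamma\Phi(p_{l+1},\hat\nu_{l+1})+\gamma^2+o(1)\big).
\]
By (\ref{eq:ode}) and the properties of $\Phi$,
\[
p_{l+1}-p_l\leq\gamma\Phi(p_{l+1},\hat\nu_{l+1})+\gamma(\hat\nu_{l+1}-\hat\nu_l).
\]
Combine the last two bounds and sum over $l$. As $p_\ell=1$, we obtain
\begin{equation}
r_\ell+\lambda\sum_{l<\ell}\Gamma_l\leq p(0)+2\gamma(1+\rho/\mu)+o(1).\label{eq:phase1}
\end{equation}

\emph{Second phase.} We cancel $R_\ell$ exactly. Take $\be=R_\ell/r_\ell$ and let $I$ index the first $b'=\lceil mL\rceil$ good columns of the last pool. Let $\xi=A_I^T\be$, so that $\|\xi\|\geq t_L\sqrt{b'}$. The components of these columns orthogonal to $\be$ form an $(m-1)\times b'$ Gaussian matrix independent of $\xi$. Let $\bv$ be the projection of $\xi$ onto its kernel. This kernel is a uniformly random subspace of codimension $m-1=o(b')$. So very likely $\|\bv\|=(1-o(1))\|\xi\|$.

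We have $A_I\bv=\langle\xi,\bv\rangle\be=\|\bv\|^2\be$. Set $\w_I=-r_\ell\sqrt m\,\bv/\|\bv\|^2$ and $\w_K=\bu_K$, and let all unassigned entries be zero. Then $B\w=0$, and
\[
\lambda\|\w_I\|_1\leq\frac{\lambda r_\ell\sqrt{mb'}}{\|\bv\|}\leq(1+o(1))\frac{\lambda\sqrt m}{t_L}\,r_\ell=(1+o(1))\,r_\ell .
\]
All weights are at most $1$, so $J(\w)\leq\sum_l\Gamma_l+\|\w_I\|_1$. The lemma follows from (\ref{eq:phase1}) when $\ell$ is large.
\end{proof}

These lemmas give the main result.

\begin{theorem}[Exact threshold under biased feedback]\label{thm:main}
Fix a profile $(E,\nu)$ and define $\mu_*$ by (\ref{eq:ode}) and (\ref{eq:mustar}). For every positive $\mu\neq\mu_*$ there are $k_0$ and $\beta_0>0$ such that the following holds for every fixed $\tilde{\x}$ with $k$ nonzero entries, $k_0\leq k\leq\beta_0n$.

1) Let $\mu>\mu_*$ and $m\geq2\mu k\log(n/k)$. With probability at least $1-e^{-k}$, all weight vectors with profile $(E,\nu)$ succeed simultaneously.

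2) Let $\mu<\mu_*$ and $m\leq2\mu k\log(n/k)$. With probability at least $1-e^{-k}$, some weight vector with profile $(E,\nu)$ fails. This remains true if the weights on $K$ are prescribed in advance.
\end{theorem}
\begin{proof}
By monotonicity in $m$ we may take $m=\lceil2\mu kL\rceil$. It suffices to show that the conclusions are very likely along every sequence with $k\to\infty$ and $n/k\to\infty$.

2) Here $p(0)<\sqrt{E/\mu}$. Apply Lemma \ref{lem:greedy} with $\bu_K=-\bd_K/\|\bd_K\|$, and order the weights off $K$ so as to attain $J(\w)$. For small $\eps$,
\[
\lambda D_{\bd}(\w)=-\lambda\|\bd_K\|+\lambda J(\w)\leq-\sqrt{E/\mu}+p(0)+\eps+o(1)<0 .
\]
So $\bd$ fails by Lemma \ref{lem:null}.

1) Here $p(0)>\sqrt{E/\mu}$. Below, $C$ and $c$ are positive constants that depend only on $\mu$ and the profile. We work on the events of Lemmas \ref{lem:rip} and \ref{lem:key}, each used a bounded number of times. Suppose that some $\bd$ with the given profile fails. Then there is a unit vector $\w\in\ker A$ with $D_{\bd}(\w)\leq0$, and therefore
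\begin{equation}
J(\w)\leq\sqrt{Ek+1}\,\|\w_K\|.\label{eq:J}
\end{equation}
Let $k_1=\lceil\rho k\rceil$, so that $\nu_j=1$ for $j>k_1$. For an integer $M\geq1$ write $\w=\bu+\bv$, where $\bu$ keeps the entries on $K$ and the $k_1+M^2k$ largest entries off $K$. Then
\[
J(\w)=J(\bu)+\|\bv\|_1,\qquad\|\bv\|_\infty\leq J(\w)/(M^2k),\qquad\|B\bu\|=\|B\bv\| .
\]
From (\ref{eq:shell}) with $s=Mk$, and from (\ref{eq:J}),
\begin{equation}
\max(\|\bv\|,\|B\bv\|)\leq\lambda\|\bv\|_1+C\|\w_K\|/\sqrt M .\label{eq:tail}
\end{equation}

First take $M=1$. The right side of (\ref{eq:tail}) is then at most $C\|\w_K\|$. The lower bound in Lemma \ref{lem:rip} gives $\|\bu\|\leq C\|B\bv\|$. Hence $1\leq\|\bu\|+\|\bv\|\leq C\|\w_K\|$, that is, $\|\w_K\|\geq c$.

Now take $M$ large. Lemma \ref{lem:key}, (\ref{eq:tail}) and (\ref{eq:J}) give
\[
p(0)\|\w_K\|-7\eps\leq\|B\bv\|+\lambda J(\bu)\leq\lambda J(\w)+\frac C{\sqrt M}\leq\sqrt{E/\mu}\,\|\w_K\|+\frac C{\sqrt M}+o(1).
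\]
Thus $c\,(p(0)-\sqrt{E/\mu})\leq7\eps+C/\sqrt M+o(1)$. This is false for small $\eps$ and large $M$.
\end{proof}

\noindent\textbf{Remark:} The theorem covers all sublinear $k\to\infty$. It also covers the linear regime with $\beta<\beta_0$, where its probabilities are overwhelming. Integrating $\mu(p^2)'=(p-\nu)_+^2$ gives
\begin{equation}
\mu_*=E+\int_0^\rho\big(p_{\mu_*}(t)-\nu(t)\big)_+^2\,dt\ \leq\ E+\int_0^\rho(1-\nu(t))^2\,dt .\label{eq:identity}
\end{equation}
The inequality is strict unless $\nu=1$ almost everywhere. Plain $\ell_1$ has $\mu_*=1$.

\subsection{Hidden partially known support}

For support estimates the differential equation can be integrated.

\medskip
\noindent\underline{\textbf{Characterization of hidden partial $\ell_1$ under biased feedback:}}
\begin{equation}
\boxed{\ 2\log\frac{1-\omega}{p-\omega}+\frac{2\omega}{p-\omega}-\frac{2\omega}{1-\omega}=\frac{1-\eta}{\mu_*},\qquad
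p=\sqrt{\frac{1-\eta+\eta\omega^2}{\mu_*}}\in(\omega,1).\ }\label{eq:closed}
\end{equation}

\begin{corollary}\label{cor:sparse}
Let $0<\eta<1$ and $0\leq\omega<1$. In the sense of Theorem \ref{thm:main}, the threshold for $\bd(\kappa,\omega)$ to succeed for all estimates $\kappa$ of accuracy $\eta$ is $m=2\mu_*k\log(n/k)$, where $\mu_*$ is the unique solution of (\ref{eq:closed}). In particular:

1) If $\omega=0$, then $\mu_*=(1-\eta)/\Omega$, where $\Omega=0.5671\ldots$ solves $\Omega e^\Omega=1$. This is below the $\ell_1$ value exactly when $\eta>1-\Omega$.

2) If $\omega=1-\eta$, then $\mu_*<1-\eta^2$.
\end{corollary}
\begin{proof}
These weights have the profile with $E=1-\eta+\eta\omega^2$, $\rho=1-\eta$ and $\nu=\omega$ on $[0,\rho)$. Every reordering of the weights off $K$ comes from another estimate of accuracy $\eta$, so both parts of Theorem \ref{thm:main} apply. The solution of (\ref{eq:ode}) stays above $\omega$ on $[0,\rho]$. Separating variables gives
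\[
\frac\rho\mu=\int_{p(0)}^1\frac{2p}{(p-\omega)^2}\,dp ,
\]
so (\ref{eq:mustar}) is equivalent to (\ref{eq:closed}). For $\omega=0$ it says that $t=(1-\eta)/\mu_*$ solves $t=-\log t$. For $\omega=1-\eta$ the right side of (\ref{eq:identity}) equals $1-\eta^2$.
\end{proof}

The weight $1-\eta$ and the constant $1-\eta^2$ appear in Mansour and Saab \cite[Theorem 13 and Remark 13.2]{MS}, in a sufficient condition for one fixed estimate (and all signals on a fixed support). Corollary \ref{cor:sparse} shows that, for a fixed signal, fewer measurements suffice for all estimates at once.

\subsection{Numerical values}

The table gives the threshold divided by $2k\log(n/k)$. The first row is the limit of Theorem \ref{thm:old}, and the other rows are evaluations of (\ref{eq:closed}).
\begin{center}
\begin{tabular}{l|ccc}
&$\eta=1/4$&$\eta=1/2$&$\eta=3/4$\\\hline
one independent estimate, $\omega=0$&$0.75$&$0.50$&$0.25$\\
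all estimates, $\omega=0$&$1.32$&$0.88$&$0.44$\\
all estimates, $\omega=1-\eta$&$0.93$&$0.73$&$0.41$
\end{tabular}
\end{center}

\section{Discussion}
\label{sec:disc}

Our results justify the reduction proposed in \cite{Stojnic13}. Suppose that a procedure reads $(A,\y)$ and returns $k$ locations, of which a fraction at least $\eta>\eta_*(\beta)$ is correct. By Corollary \ref{cor:lin}, one linear program on the same data then recovers $\tilde{\x}$ whenever $\alpha>\alpha_1-G(\eta)^2$. No fresh measurements are needed, and nothing has to be known about how the procedure makes its errors. For very sparse vectors, Corollary \ref{cor:sparse} shows that any fixed positive accuracy gives a gain. We do not construct such a procedure, so these results alone do not answer Question 1 of \cite{Stojnic13}.

The failure statements concern the worst feedback of a given quality and the programs (\ref{eq:wl1}). A particular procedure may make less harmful errors, and another decoder may tolerate more. For $k/n\to0$, Lemma \ref{lem:greedy} identifies the worst errors: they are columns selected for their correlation with a running residual. It also shows that, to leading order, the whole cost of bias comes from the placement of small weights off the support.

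For fixed $\beta$ and weights far from $\1$ we have only bounds. The exact threshold there, and the borderline case $G=0$, are not settled in this paper.

\section{Conclusion}
\label{sec:conc}

We extended the analysis of $\ell_1$ optimization with hidden partially known support to feedback that depends arbitrarily on the data, and from support estimates to general weights. For very sparse vectors the threshold is $2\mu_*k\log(n/k)$, with $\mu_*$ given by (\ref{eq:ode}) and (\ref{eq:mustar}). In the linear regime, the sign of the explicit number $G$ decides whether damped feedback is guaranteed to help, and its value gives the initial slope of the threshold.

\end{document}
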